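# Inapproximability results for the Windy Postman Problem and the Asymmetric TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give lower bounds on the approximability of the Windy Postman Problem (WPP) and of its special case, the Mixed Chinese Postman Problem (MCPP). Unless NP = ZPP, neither has a polynomial-time algorithm with ratio smaller than 253/248 > 1.02. Under the same assumption, a variant of the construction excludes every ratio smaller than 27/26 for the Mixed Rural Postman Problem and for the Asymmetric Traveling Salesman Problem with triangle inequality. The best previous bound known to us for the latter is 75/74, proved under P ≠ NP. Finally, with no complexity assumption, we obtain WPP instances on which all the inequalities of Chvátal rank up to a constant times $\sqrt{|V|}$ together leave a gap of more than 2%.

**Key Words:** Arc Routing, Windy Postman Problem, Mixed Chinese Postman Problem, Asymmetric Traveling Salesman Problem, Inapproximability, Chvátal Rank.

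## 1 Introduction

This paper deals with the Windy Postman Problem (WPP), proposed by Minieka ([11]). Each edge $\{i,j\}$ of a connected graph $G=(V,E)$ has two non-negative costs, $c_{ij}$ and $c_{ji}$, one for each direction, and a cheapest closed walk using all the edges is sought. The WPP contains the Mixed Chinese Postman Problem (MCPP), which is NP-hard ([12]). Ratios 5/3 for the MCPP ([4]) and 2 for the WPP ([19]) were improved to 3/2 by Raghavachari & Veerasamy ([14, 15]). We know of no explicit lower bound on the approximability of either problem.

Exact algorithms for the WPP rely on odd-cut inequalities ([6]), zigzag inequalities ([2, 3]) and mod-$k$ cuts. Corberán, Oswald, Plana, Reinelt & Sanchis ([2]) showed that zigzag inequalities have Chvátal rank at most two. They solved instances with up to 3000 vertices, and the average gaps they report for unsolved instances are below 1%. It is natural to ask whether such accuracy can be guaranteed, either by a polynomial-time algorithm or by further inequalities of small rank. We answer both questions in the negative, the first one assuming NP ≠ ZPP.

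The closest earlier results concern the Asymmetric Traveling Salesman Problem with triangle inequality (ATSP). Papadimitriou & Vempala ([13]) proved that ratios below 117/116 are NP-hard to achieve, and Karpinski, Lampis & Schmied ([8]) raised the bound to 75/74 ≈ 1.0135. These reductions, like the recent one in [10] for a symmetric problem, start from Håstad's theorem on linear equations ([7]). They use expanding graphs, or amplifiers, to make the occurrences of each variable agree.

We use no amplifier. A variable is represented by a single directed cycle with an edge attached to each vertex. This structure has two cheapest traversals. In the MCPP their average has value 1.5 on the cycle and $(0.5,0.5)$ on the attached edges, which is the fractional pattern behind the zigzag separation procedure of [2, Section 5.1]. There the attached edges are chords of the cycle. Here they lead to randomly chosen vertices, each of which tests one equation through the parity of its degree.

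A tour may change the value of a variable many times along its cycle, but we show that there are too few cheap ways of doing so to pass most of the tests. Combining random sampling with a union bound in this manner goes back to Trevisan ([18]). The result is a bound of 253/248 for the WPP and the MCPP, whose formulations have no connectivity constraints, and a bound of 27/26 ≈ 1.0385 for the ATSP. Since the reduction is randomized, our assumption is NP ≠ ZPP, and we make no claim under P ≠ NP alone.

Section 2 contains the notation and the known results we need. The instances are described in Section 3, and their optimal cost is bounded in Section 4. The inapproximability results are proved in Section 5 and the result on cutting planes in Section 6.

## 2 Problem formulation and known results

Parallel edges are allowed. If $x_{ij}$ counts the traversals of edge $\{i,j\}$ from $i$ to $j$, the WPP tours are the integer points of the polyhedron $P$ defined by

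$$x_{ij}+x_{ji}\ge 1,\quad x_{ij},x_{ji}\ge 0\qquad \forall \{i,j\}\in E, \tag{1}$$

$$\sum_{\{i,j\}\in\delta(i)}(x_{ij}-x_{ji})=0\qquad \forall i\in V. \tag{2}$$

Equations (2) are the *symmetry equations*. We call $x_{ij}-x_{ji}$ the *net flow* from $i$ to $j$. If a tour uses an edge and has net flow $s$ on it, then it traverses the edge at least $g(s)$ times, where

$$g(0)=2,\qquad g(s)=|s|\quad\text{for } s\ne0 .$$

In the Mixed Rural Postman Problem (MRPP) we are given a strongly connected mixed graph with one non-negative cost for each edge and arc. Some edges and arcs are *required*, and a tour is a closed walk that traverses all of these. The MCPP is the case in which everything is required.

By a *system* we mean a list of $m$ equations $\xi_i+\xi_j+\xi_k\equiv\beta \pmod 2$ in binary variables $\xi_1,\dots,\xi_n$, each equation having three distinct variables. Its *value* is the largest fraction of the equations satisfied by one assignment. We use the following two results.

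**Proposition 1** (Håstad [7]) *For every $\varepsilon\in(0,1/4)$, it is NP-hard to distinguish systems of value at least $1-\varepsilon$ from systems of value at most $1/2+\varepsilon$.*

**Proposition 2** (Grigoriev [5], Schoenebeck [16]) *For every $\varepsilon>0$ there are $\Delta,\gamma>0$ such that, for all large $n$, some system with $n$ variables and at most $\Delta n$ equations has value at most $1/2+\varepsilon$ and admits probability distributions $\mathcal D_S$ on $\{0,1\}^S$, one for each set $S$ of at most $\gamma n$ variables, such that*

- *(i) $\mathcal D_S$ is the marginal of $\mathcal D_{S'}$ whenever $S\subseteq S'$, and*
- *(ii) every assignment in the support of $\mathcal D_S$ satisfies all the equations whose variables lie in $S$.*

From now on, the variables of each equation are ordered, and every equation is listed in all six orders. This multiplies $m$ by six and does not change the value. For $f_1,f_2,f_3\in\mathbb R^n$, define

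$$\Lambda(f_1,f_2,f_3)=\frac1m\sum(-1)^\beta f_1(i)f_2(j)f_3(k),$$

where the sum runs over the equations.

**Lemma 1** *If the system has value at most $1/2+\varepsilon$, then $|\Lambda(f_1,f_2,f_3)|\le 9\varepsilon$ for all $f_1,f_2,f_3\in[-1,1]^n$.*

**Proof:** Let $C(f)=\Lambda(f,f,f)$. If $f(i)=(-1)^{\xi_i}$ for all $i$, then $C(f)$ is the fraction of equations satisfied by $\xi$ minus the fraction violated, so $C(f)\le2\varepsilon$. Since $C$ is odd and is affine in each coordinate, $|C|\le2\varepsilon$ on $[-1,1]^n$. The form $\Lambda$ is symmetric, and hence

$$48\,\Lambda(f_1,f_2,f_3)=\sum_{\sigma\in\{-1,1\}^3}\sigma_1\sigma_2\sigma_3\,C(\sigma_1f_1+\sigma_2f_2+\sigma_3f_3).$$

Each of the eight terms has absolute value at most $27\cdot2\varepsilon$. ♦

## 3 Rings, spokes and check vertices

With each system we associate two mixed graphs $G_\omega$, $\omega\in\{0,1\}$. The graph $G_1$ is an MCPP instance and $G_0$ is an MRPP instance. We fix $N=10^5$ and write $R=8Nm$. Two of the costs depend on $\omega$:

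$$(u,d)=(7,2)\ \text{ if }\omega=1,\qquad (u,d)=(4,3)\ \text{ if }\omega=0 .$$

### 3.1 The instances

**Rings.** For a variable $\xi_i$ occurring in $m_i>0$ equations, let $L_i=8Nm_i$. Its *ring* has vertices $v_t$ and $w_t$, with $t$ taken modulo $L_i$. For each $t$ there are

- a *ring arc* $(v_t,v_{t+1})$ of cost $d$,
- an edge $\{v_t,w_t\}$ of cost $u$, called a *spoke*,
- an *entry arc* of cost 2 with head $w_t$ and *label* $t \bmod 2$, and
- an *exit arc* of cost 2 with tail $w_t$ and label $(t+1)\bmod 2$.

Entry and exit arcs are called *links*. Their other ends are specified below. The *class* of a link consists of its variable, its kind (entry or exit) and its label. Each of the four classes of $\xi_i$ has $4Nm_i$ links. The total number of spokes is $\sum_iL_i=3R$.

**Check vertices.** There is one further vertex $o$, the *hub*. For each equation $\xi_i+\xi_j+\xi_k\equiv\beta$ and each $\lambda\in\{0,1\}^3$, we create $N$ *pairs* of *check vertices* $p^+,p^-$. This gives $R$ pairs. The *type* of such a pair is the number $\tau\in\{0,1\}$ with

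$$\tau\equiv1+\beta+\lambda_1+\lambda_2+\lambda_3 \pmod 2. \tag{3}$$

Half of the pairs are of each type. Both $p^+$ and $p^-$ are joined to $o$ by a *hub edge* of cost 4, and there are $\omega+\tau$ parallel *return arcs* $(p^+,p^-)$ of cost 4.

Each check vertex has three *ports*, and each port is reserved for one class of links:

| | first port | second port | third port |
|---|---|---|---|
| $p^+$ | $(\xi_i,\text{exit},\lambda_1)$ | $(\xi_j,\text{exit},\lambda_2)$ | $(\xi_k,\text{entry},\lambda_3)$ |
| $p^-$ | $(\xi_i,\text{entry},\lambda_1)$ | $(\xi_j,\text{entry},\lambda_2)$ | $(\xi_k,\text{exit},\lambda_3)$ |

**Wiring.** Each class of $\xi_i$ has $4Nm_i$ ports. A *wiring* consists of one bijection, for each class, between its links and its ports. The free end of each link is attached to the check vertex that owns the corresponding port.

Spokes, hub edges and return arcs are always required. Ring arcs and links are required if and only if $\omega=1$. For every wiring, $G_\omega$ is strongly connected and has $8R+1$ vertices.

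Given a tour, the *surplus* of an arc is its number of traversals, minus one if the arc is required. On a given ring, let $h_t$, $a_t$ and $b_t$ be the surpluses of $(v_t,v_{t+1})$, of the entry arc at $w_t$ and of the exit arc at $w_t$. By symmetry at $v_t$ and $w_t$, the net flow $s_t$ from $v_t$ to $w_t$ satisfies

$$s_t=h_{t-1}-h_t=b_t-a_t. \tag{4}$$

At a check vertex, write $a,a'$ for the surpluses of the attached entry arcs, $b,b'$ for those of the attached exit arcs, and $z$ for the total surplus of the return arcs. The net flow from the check vertex to the hub is

$$b+b'-a-\tau-z\ \text{ at }p^+,\qquad b-a-a'+\tau+z\ \text{ at }p^-. \tag{5}$$

### 3.2 Tours defined by assignments

Let

$$A_\omega=u+d\left(\omega+\tfrac12\right)+2(2\omega+1),\qquad B_\omega=3A_\omega+8+4\left(\omega+\tfrac12\right).$$

Thus $B_1=62$ and $B_0=65/2$.

**Proposition 3** *If the system has value at least $1-\varepsilon$, then, for every wiring, $G_\omega$ has a tour of cost at most $(B_\omega+8\varepsilon)R$.*

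**Proof:** For any assignment $\xi$ we define a tour $X(\xi)$. On the ring of $\xi_i$ take

$$h_t=(\xi_i+t)\bmod 2,\qquad a_t=h_t,\qquad b_t=1-h_t.$$

Then (4) holds with $s_t=\pm1$, and we traverse each spoke once, in the corresponding direction. A link with label $\lambda$ has surplus $(\xi_i+\lambda)\bmod2$. The ring, with its spokes and links, costs $A_\omega L_i$ for either value of $\xi_i$.

Each return arc is traversed once, so the net flows (5) lie between $-2$ and $2$. By (3), they are congruent to $\xi_i+\xi_j+\xi_k+\beta+1$ modulo 2. Hence they can be realized with one traversal of the hub edge if the equation is satisfied, and with two traversals otherwise.

Symmetry holds at every vertex other than the hub, and therefore also at the hub. All the hub edges are used, and every spoke is joined to a check vertex by a used link. Thus the traversed edges and arcs form a connected graph, and $X(\xi)$ is a tour. Its cost is $B_\omega R$ plus 8 for each pair belonging to a violated equation. ♦

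### 3.3 Arbitrary tours

We now describe an arbitrary tour by data that do not refer to the wiring. For integers $h,k\ge0$, let $\chi(h,k)=1$ if $\omega=0$ and $h=k=0$, and let $\chi(h,k)=0$ otherwise. Define

$$e(h,k)=\frac d2(h+k-1)+u\big(g(h-k)-1\big)+2\big(|h-k|-1\big)+4\chi(h,k).$$

The values of this symmetric function are:

| | $e(0,0)$ | $e(h,h)$, $h\ge1$ | $e(h,h+s)$, $s\ge1$ |
|---|---|---|---|
| $\omega=1$ | $4$ | $2h+4$ | $2h+10(s-1)$ |
| $\omega=0$ | $9/2$ | $3h+1/2$ | $3h+\frac{15}2(s-1)$ |

A *state* $\sigma$ consists of an integer $h_t\ge0$ and a number $\iota_t\in\{0,1\}$ for each position $t$ of each ring. Its *excess* is

$$\operatorname{ex}(\sigma)=\sum\big(e(h_{t-1},h_t)+4\iota_t\big),$$

where the sum runs over all the positions of all the rings. Writing $y_+=\max\{y,0\}$, the state assigns to the entry arc and to the exit arc at $w_t$ the parities of

$$(h_t-h_{t-1})_++\chi(h_{t-1},h_t)+\iota_t\qquad\text{and}\qquad(h_{t-1}-h_t)_++\chi(h_{t-1},h_t)+\iota_t,$$

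respectively.

Once a wiring is given, a check vertex is called *defective* if the sum of its type and the parities of its three links is even. Let $D(\sigma)$ be the number of pairs with at least one defective vertex.

**Lemma 2** *For every wiring and every tour of $G_\omega$, there is a state $\sigma$ such that the tour costs at least $B_\omega R+\operatorname{ex}(\sigma)+4D(\sigma)$.*

**Proof:** Take the surpluses $h_t$ of the tour, and let $\mu_t=\min\{a_t,b_t\}$ and $\chi_t=\chi(h_{t-1},h_t)$. We have $\mu_t\ge\chi_t$. Otherwise, by (4), we would have $\omega=0$ and $h_{t-1}=h_t=a_t=b_t=0$. No arc at $v_t$ or $w_t$ would then be used, and the required spoke $\{v_t,w_t\}$ would be disconnected from the hub.

Let $\iota_t=(\mu_t-\chi_t)\bmod2$. By (4), the resulting state $\sigma$ assigns to each link the parity of its surplus, and $a_t+b_t=|s_t|+2\mu_t$.

Charge to position $t$ the cost incurred on its spoke and on its two links, and half of the cost incurred on each of the two ring arcs at $v_t$. Since $\mu_t\ge\chi_t+\iota_t$, this charge is at least

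$$u\,g(s_t)+d\Big(\omega+\frac{h_{t-1}+h_t}2\Big)+2\big(2\omega+|s_t|+2\mu_t\big)\ \ge\ A_\omega+e(h_{t-1},h_t)+4\iota_t .$$

The hub edges and return arcs of a pair cost at least $8+4(\omega+\tau)$. Suppose that the pair has a defective vertex. Then either $z\ge1$ or, by (5), the hub edge of that vertex has even net flow and is traversed at least twice. In both cases there is an additional cost of at least 4. Summing over all the positions and pairs gives the result. ♦

## 4 Random wirings

In this section, the bijections of the wiring are chosen uniformly and independently. We give each state the weight $5^{-\operatorname{ex}(\sigma)/2}$. We first bound the total weight, and then show that a fixed state is unlikely to have few defective pairs.

### 4.1 The total weight of the states

**Lemma 3** *For $\omega\in\{0,1\}$, we have $\sum_\sigma5^{-\operatorname{ex}(\sigma)/2}\le27^m\,(1.092)^{3R}$.*

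**Proof:** Consider the infinite symmetric matrix $T(h,k)=5^{-e(h,k)/2}$, $h,k\ge0$. Its entries are

$$T(0,0)=\kappa_0,\qquad T(h,h)=\kappa_1\zeta^{h-1}\ \ (h\ge1),\qquad T(h,h+s)=\zeta^h\eta^{s-1}\ \ (s\ge1),$$

with the following constants. The last column defines an auxiliary number $\theta$.

| | $\kappa_0$ | $\kappa_1$ | $\zeta$ | $\eta$ | $\theta$ |
|---|---|---|---|---|---|
| $\omega=1$ | $5^{-2}$ | $5^{-3}$ | $5^{-1}$ | $5^{-5}$ | $1$ |
| $\omega=0$ | $5^{-9/4}<0.027$ | $5^{-7/4}<0.06$ | $5^{-3/2}<0.09$ | $5^{-15/4}<0.0024$ | $1.02$ |

Let $\psi_0=1$ and $\psi_h=\theta\zeta^{h-1}$ for $h\ge1$. Summing geometric series, we obtain

$$\frac{(T\psi)_0}{\psi_0}=\kappa_0+\frac\theta{1-\eta\zeta},\qquad \frac{(T\psi)_1}{\psi_1}=\frac1\theta+\kappa_1+\frac{\zeta^2}{1-\eta\zeta}.$$

For $h\ge2$ and $1\le s\le h$, we have $T(h,h-s)\psi_{h-s}/\psi_h\le(\eta/\zeta)^{s-1}$. Hence

$$\frac{(T\psi)_h}{\psi_h}\le\frac1{1-\eta/\zeta}+\kappa_1\zeta+\frac{\zeta^3}{1-\eta\zeta}\qquad(h\ge2).$$

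These three expressions are smaller than 1.041, 1.049 and 1.012 when $\omega=1$, and smaller than 1.048, 1.049 and 1.035 when $\omega=0$. Thus $T\psi\le1.05\,\psi$. By the Schur test, the norm of $T$ on $\ell^2$ is at most 1.05. Moreover,

$$\sum_{h,k}T(h,k)^2=\kappa_0^2+\frac{\kappa_1^2+2/(1-\eta^2)}{1-\zeta^2}<3 .$$

Let $T_h$ denote column $h$ of $T$. For a ring of length $L$,

$$\sum_{h_1,\dots,h_L}\ \prod_{t}T(h_{t-1},h_t)=\sum_h\langle T_h,T^{L-2}T_h\rangle\le3\,(1.05)^L .$$

Summing over each $\iota_t$ contributes a factor $1+5^{-2}=1.04$, and $1.04\cdot1.05=1.092$. There are at most $3m$ rings, and their total length is $3R$. ♦

### 4.2 The defective pairs of a fixed state

**Lemma 4** *If the system has value at most $1/2+\varepsilon$, then every state $\sigma$ satisfies*

$$\mathbb E\big[25^{-D(\sigma)}\big]\le(4N+1)^{12m}\,\big(0.28\exp(16\varepsilon)\big)^R .$$

**Proof:** For each class $Q$, let $\pi_Q$ be the fraction of its $|Q|$ links to which $\sigma$ assigns odd parity. The wiring places these links on a uniformly random set of $\pi_Q|Q|$ ports of the class.

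Consider instead the *independent model*, in which each port of class $Q$ is odd with probability $\pi_Q$, independently of all the other ports. Conditioning on the event that each class has exactly $\pi_Q|Q|$ odd ports gives back the true distribution. Since $\pi_Q|Q|$ is a mode of the corresponding binomial distribution, this event has probability at least

$$\prod_Q\frac1{|Q|+1}=\prod_i(4Nm_i+1)^{-4}\ge(4N+1)^{-12m}.$$

It therefore suffices to prove the bound $(0.28\exp(16\varepsilon))^R$ in the independent model.

In that model the check vertices are independent. Let $q(p)$ be the probability that $p$ is not defective. If the ports of $p$ have classes $Q_1,Q_2,Q_3$, then, by (3),

$$2q(p)-1=(-1)^{\lambda_1+\lambda_2+\lambda_3}(-1)^\beta\prod_{l=1}^3(1-2\pi_{Q_l}).$$

Fix $\lambda$ and the sign of $p$. Each factor $1-2\pi_{Q_l}$ then depends only on the $l$-th variable of the equation. By Lemma 1, the average of $2q(p)-1$ over these check vertices is at most $9\varepsilon$. For each pair, let $y=q(p^+)+q(p^-)-1\in[-1,1]$. We have shown that

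$$\sum_{\text{pairs}}y\le9\varepsilon R. \tag{6}$$

The expectation of $25^{-D(\sigma)}$ is a product with one factor for each pair. Writing $v=12y/7$, this factor is

$$\frac1{25}+\frac{24}{25}\,q(p^+)q(p^-)\ \le\ \frac{1+6(1+y)^2}{25}\ =\ 0.28\Big(1+v+\frac7{24}v^2\Big).$$

We claim that $1+v+\frac7{24}v^2\le\exp(v)$ for all $v\ge-12/7$. The function

$$\frac{\exp(v)-1-v}{v^2}=\int_0^1(1-t)\exp(tv)\,dt$$

is increasing, so it is enough to consider $v=-12/7$. There the claim reads $1/7\le\exp(-12/7)$, which holds because $\ln7>12/7$.

Hence each factor is at most $0.28\exp(12y/7)$. The result follows from (6), since $108/7<16$. ♦

**Theorem 1** *Let $\varepsilon\le10^{-4}$ and $\omega\in\{0,1\}$. If the system has value at most $1/2+\varepsilon$, then, with probability at least $3/4$ over the wiring, every tour of $G_\omega$ costs at least $(B_\omega+5/4)R$.*

**Proof:** If there is a cheaper tour, Lemma 2 gives a state with $\operatorname{ex}(\sigma)+4D(\sigma)<5R/4$. In that case

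$$\sum_\sigma5^{-\operatorname{ex}(\sigma)/2}\,25^{-D(\sigma)}>5^{-5R/8}.$$

The set of states and their excesses do not depend on the wiring. By Markov's inequality and Lemmas 3 and 4, this event has probability at most

$$\big(27(4N+1)^{12}\big)^m\Big(5^{5/8}\cdot1.092^3\cdot0.28\cdot\exp(16\varepsilon)\Big)^R .$$

The expression in the second pair of parentheses is smaller than $2.735\cdot1.3022\cdot0.28\cdot1.0017<0.999$. Since $R=8Nm$ and $N=10^5$, the probability is at most $\exp(159m-800m)<1/4$. ♦

## 5 Inapproximability results

### 5.1 The windy and mixed postman problems

Let $G_W$ be the WPP instance obtained from $G_1$ by turning each arc into an edge. The new edge keeps its cost in the direction of the arc and has cost 54 in the opposite direction.

**Lemma 5** *$G_W$ and $G_1$ have the same optimal cost.*

**Proof:** Every tour of $G_1$ is a tour of $G_W$ with the same cost.

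For the converse, we note that for each arc $(i,j)$ of $G_1$ there is a cheap walk from $j$ to $i$ through the hub. It costs at most $7+2+4+4+2+7=26$ for a ring arc, 10 for a link, and 8 for a return arc. In a tour of $G_W$, replace each traversal from $j$ to $i$ against such an arc by this walk, followed by the arc $(i,j)$ and by the walk again. The replacement costs at most 54 and uses the arc in its own direction. Hence we obtain a tour of $G_1$ of no greater cost. ♦

**Theorem 2** *Unless NP = ZPP, neither the MCPP nor the WPP has a polynomial-time $\rho$-approximation algorithm for any constant $\rho<253/248$. This holds even if all the costs belong to $\{2,4,7\}$ for the MCPP, and to $\{2,4,7,54\}$ for the WPP.*

**Proof:** Note that $(B_1+5/4)/B_1=253/248$. Suppose that such an algorithm exists, and choose $0<\varepsilon\le10^{-4}$ with $\rho(B_1+8\varepsilon)<B_1+5/4$. Given a system, build $G_1$ (or $G_W$) with a random wiring and run the algorithm. Accept if the tour it returns costs less than $(B_1+5/4)R$.

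By Proposition 3, a system of value at least $1-\varepsilon$ is always accepted. By Theorem 1 and Lemma 5, a system of value at most $1/2+\varepsilon$ is rejected with probability at least $1/2$, even allowing for a small error in sampling the bijections with fair coins. Proposition 1 then gives NP ⊆ coRP. This implies NP = coNP ⊆ RP, and hence NP = ZPP. ♦

### 5.2 The rural postman problem and the ATSP

To pass from required edges to required vertices, we use subdivision, as in [8, 9].

**Theorem 3** *Unless NP = ZPP, neither the MRPP nor the ATSP has a polynomial-time $\rho$-approximation algorithm for any constant $\rho<27/26$.*

**Proof:** We have $(B_0+5/4)/B_0=27/26$. For the MRPP, the proof of Theorem 2 applies with $G_0$ in place of $G_1$.

For the ATSP, fix an integer $K\ge2$. Subdivide each edge of $G_0$ into $K$ segments of equal cost, each usable in both directions. Subdivide each return arc into two arcs of cost 2. Take all the vertices of the resulting graph as cities, with shortest-path distances.

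Every vertex of $G_0$ is incident with a required edge. Hence every tour of $G_0$ visits all the cities and gives an ATSP tour of no greater cost.

Conversely, expand an ATSP tour into a closed walk in the subdivided graph. It traverses every return arc, because it visits the middle vertex of that arc. It misses at most one segment of each edge, since the cities between two unused segments would be separated from the hub. Add one traversal in each direction of every unused segment. The edges of $G_0$ have total cost less than $B_0R$, so this adds at most $2B_0R/K$ to the cost.

All the segments of an edge now have the same net flow $s$, and each is traversed at least $g(s)$ times. Replace these traversals by $g(s)$ traversals of the whole edge with net flow $s$. This preserves symmetry and connectivity and does not increase the cost. Therefore

$$\mathrm{OPT}(G_0)-\frac{2B_0R}K\ \le\ \mathrm{OPT}_{\mathrm{ATSP}}\ \le\ \mathrm{OPT}(G_0).$$

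Choose $0<\varepsilon\le10^{-4}$ and $K$ with $\rho(B_0+8\varepsilon)<B_0+5/4-2B_0/K$, and conclude as in Theorem 2. ♦

## 6 Chvátal rank and mod-$k$ inequalities

Let $P^{(0)}=P$. Let $P^{(r+1)}$ be the set of points satisfying $\alpha x\ge\lceil\alpha_0\rceil$ for every inequality $\alpha x\ge\alpha_0$ that is valid for $P^{(r)}$ and has $\alpha$ integral. An inequality has *Chvátal rank* at most $r$ if it is valid for $P^{(r)}$. Odd-cut inequalities have rank at most one, and zigzag inequalities have rank at most two ([2]). A mod-$k$ cut derived from inequalities of rank at most $r$ has rank at most $r+1$, for any $k$.

The following theorem needs no complexity assumption. Its proof protects a family of points by induction on the rank, in the spirit of [1] and [17].

**Theorem 4** *There are a constant $\nu>0$ and arbitrarily large WPP instances, with costs in $\{2,4,7,54\}$, such that*

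$$\mathrm{OPT}>1.02\,\min\{cx:\ x\in P^{(r)}\}\qquad\text{for every } r\le\nu\sqrt{|V|}.$$

**Proof:** Take a system given by Proposition 2 with $\varepsilon=10^{-4}$. By Theorem 1 and Lemma 5, there is a wiring for which $G_W$ has $\mathrm{OPT}\ge63.25R$. Note that $|V|=8R+1=O(n)$.

In the tour $X(\xi)$ of Proposition 3, the two components of an edge $f$ depend only on a set $\operatorname{var}(f)$ of at most three variables. For a ring arc, a spoke or a link, this is the variable of its ring. For a hub edge, it consists of the variables of its equation. For a return arc it is empty. For $F\subseteq E$, let $\operatorname{var}(F)$ be the union of these sets.

Let $S$ be a set of at most $\gamma n-3$ variables, and let $\varphi$ be in the support of $\mathcal D_S$. Define $x^\varphi$ on each edge $f$ as the expectation of the components of $X(\xi)$ on $f$ under $\mathcal D_{S\cup\operatorname{var}(f)}$, conditioned on $\xi|_S=\varphi$.

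Each constraint (1), and each equation (2) other than that of the hub, involves edges that together depend on at most three variables. By Proposition 2(i), $x^\varphi$ satisfies these constraints. The equation of the hub follows from the others, so $x^\varphi\in P$. Also by (i), if $S\subseteq S'$ and $|S'|\le\gamma n-3$, then $x^\varphi$ is a convex combination of the points $x^{\varphi'}$, where $\varphi'$ runs over the extensions of $\varphi$ in the support of $\mathcal D_{S'}$. By (ii), the point $x^\emptyset$ obtained for $S=\emptyset$ has cost $62R$.

Let $\mathbf 1_H$ be the vector with both components equal to one on the edges of $H\subseteq E$, and zero elsewhere. Fix an integer $K\ge1$. We prove the following statement by induction on $r$.

> If $F\subseteq E$ satisfies $3(|F|+rK+1)\le\gamma n$, and $\varphi$ is in the support of $\mathcal D_{\operatorname{var}(F)}$, then $x^\varphi+\frac rK\mathbf 1_{E\setminus F}\in P^{(r)}$.

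The case $r=0$ was proved above. Let $F$ and $\varphi$ satisfy the hypothesis for $r+1$, and let $y=x^\varphi+\frac{r+1}K\mathbf 1_{E\setminus F}$. Let $\alpha x\ge\alpha_0$ be valid for $P^{(r)}$, with $\alpha$ integral. We must show that $\alpha y\ge\lceil\alpha_0\rceil$.

Adding a directed cycle to a tour gives another tour, so no directed cycle has negative $\alpha$-length. Using shortest-path potentials, we can add an integral combination of the equations (2) to $\alpha$ and assume that $\alpha\ge0$. This does not change $\alpha x$ at any of the points considered. There are two cases.

- Suppose that $\alpha\mathbf 1_{E\setminus F}\ge K$. By induction, $y-\frac1K\mathbf 1_{E\setminus F}\in P^{(r)}$. Hence $\alpha y\ge\alpha_0+1\ge\lceil\alpha_0\rceil$.

- Otherwise, fewer than $K$ edges outside $F$ have a non-zero coefficient. Let $F'$ be obtained by adding them to $F$, and let $\var'$ be any extension of $\varphi$ in the support of $\mathcal D_{\operatorname{var}(F')}$, which we denote by $\varphi'$. By induction, $x^{\varphi'}+\frac rK\mathbf 1_{E\setminus F'}\in P^{(r)}$. Since $\alpha$ vanishes outside $F'$, this gives $\alpha x^{\varphi'}\ge\alpha_0$. The vector $x^{\varphi'}$ is integral on $F'$, so $\alpha x^{\varphi'}\ge\lceil\alpha_0\rceil$. Taking the convex combination, we obtain $\alpha y\ge\alpha x^\varphi\ge\lceil\alpha_0\rceil$.

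This completes the induction.

Now take $F=\emptyset$ and $K=10^5r$, where $r$ is the largest integer with $3(10^5r^2+1)\le\gamma n$. For large $n$ we have $r\ge\nu\sqrt{|V|}$, for some constant $\nu>0$. Adding the costs in both directions of the spokes, the ring arcs and links, the hub edges and the return arcs, we get

$$c\mathbf 1_E=\left(3\cdot14+9\cdot56+2\cdot8+\tfrac32\cdot58\right)R=649R .$$

Thus $P^{(r)}$, and hence every earlier closure, contains a point of cost $(62+0.00649)R$. Finally, $1.02\cdot62.00649<63.25$. ♦

In particular, the facets of windy postman polyhedra have unbounded Chvátal rank. No family of inequalities of bounded rank, even if separated exactly, guarantees a gap of at most 2% at the root node. This is a worst-case statement about very large instances, and it does not conflict with the computational results in [2]. We do not claim that any of our constants is best possible.

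## References

[1] V. Chvátal, W. Cook & M. Hartmann (1989): "On cutting-plane proofs in combinatorial optimization". *Linear Algebra and its Applications* 114/115, 455–499.

[2] A. Corberán, M. Oswald, I. Plana, G. Reinelt & J.M. Sanchis (2012): "New results on the Windy Postman Problem". *Mathematical Programming* 132, 309–332.

[3] A. Corberán, I. Plana & J.M. Sanchis (2006): "Zigzag inequalities: A new class of facet-inducing inequalities for Arc Routing Problems". *Mathematical Programming* 108, 79–96.

[4] G.N. Frederickson (1979): "Approximation algorithms for some postman problems". *Journal of the ACM* 26, 538–554.

[5] D. Grigoriev (2001): "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity". *Theoretical Computer Science* 259, 613–622.

[6] M. Grötschel & Z. Win (1992): "A Cutting Plane Algorithm for the Windy Postman Problem". *Mathematical Programming* 55, 339–358.

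[7] J. Håstad (2001): "Some optimal inapproximability results". *Journal of the ACM* 48, 798–859.

[8] M. Karpinski, M. Lampis & R. Schmied (2015): "New inapproximability bounds for TSP". *Journal of Computer and System Sciences* 81, 1665–1677.

[9] M. Lampis (2014): "Improved inapproximability for TSP". *Theory of Computing* 10, 217–236.

[10] P. Liu, J. Spalding-Jamieson & D.W. Zheng (2026): "Improved Approximation and Hardness Bounds for β-TSP". arXiv:2611.09421.

[11] E. Minieka (1979): "The Chinese Postman Problem for Mixed Networks". *Management Science* 25, 643–648.

[12] C.H. Papadimitriou (1976): "On the complexity of edge traversing". *Journal of the ACM* 23, 544–554.

[13] C.H. Papadimitriou & S. Vempala (2006): "On the approximability of the traveling salesman problem". *Combinatorica* 26, 101–120.

[14] B. Raghavachari & J. Veerasamy (1999): "A 3/2-approximation algorithm for the mixed postman problem". *SIAM Journal on Discrete Mathematics* 12, 425–433.

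[15] B. Raghavachari & J. Veerasamy (1999): "Approximation algorithms for the asymmetric postman problem". *Proc. 10th ACM-SIAM Symposium on Discrete Algorithms*, 734–741.

[16] G. Schoenebeck (2008): "Linear level Lasserre lower bounds for certain k-CSPs". *Proc. 49th IEEE Symposium on Foundations of Computer Science*, 593–602.

[17] M. Singh & K. Talwar (2010): "Improving integrality gaps via Chvátal–Gomory rounding". *Proc. APPROX 2010*. Lecture Notes in Computer Science 6302, 366–379.

[18] L. Trevisan (2001): "Non-approximability results for optimization problems on bounded degree instances". *Proc. 33rd ACM Symposium on Theory of Computing*, 453–461.

[19] Z. Win (1989): "On the Windy Postman Problem on Eulerian Graphs". *Mathematical Programming* 44, 97–112.
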